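# IS THERE A FASTEST NONSYMMETRIC MATRIX ITERATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** CGN, GMRES, and CGS can each outperform the other two by an unbounded factor. Might a better method be nearly as fast as every other on every system $Ax=b$? We answer this question for complex matrices in exact arithmetic, with a fixed residual tolerance and with cost measured in products with $A$ and $A^*$. The comparison is with all iterations whose iterates are polynomials in $A$ and $A^*$ applied to $b$. For normal matrices the answer is yes: if any such iteration needs $n$ products, an explicit method needs at most $2n+1$. In general the answer is no. The smallest factor within which one iteration can match all others is of order $r+1$ when $AA^*-A^*A$ has rank at most $r$, of order $N/\log N$ when the dimension is at most $N$, and of order $\kappa/\log\kappa$ when the condition number is at most $\kappa$. In particular, for any algorithm, randomized or not, there is a matrix of condition number $O(\kappa)$ on which it needs $\Omega(\kappa)$ products for most right-hand sides, although a fixed recurrence handles every right-hand side with $O(\log\kappa)$ products.

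**Key words.** iterative method, instance optimality, matrix-vector complexity, normal matrix, CGN, GMRES, CGS

**AMS(MOS) subject classifications.** 65F10, 68Q17

## 1. Introduction.

Many iterations compete for the task of solving a nonsingular system

$$Ax=b,\qquad A\in\mathbb C^{N\times N},\quad b\ne0. \tag{1.1}$$

Nachtigal, Reddy, and Trefethen [15] studied three of them, CGN, GMRES, and CGS, and showed that each can beat the other two by a factor of order $\sqrt N$ or $N$. They knew of no method that beat all three by more than a constant factor, special initial residuals apart. They advised keeping all three until a fundamentally better one should be found.

Can it be found? Is there an iteration, or a finite collection of them, that is never much slower than any other iteration on the same system?

Worst-case analysis does not decide this. Among matrices of condition number $\kappa$, CGN is optimal in the worst case. The deterministic theory is classical [16], and the result for randomized algorithms is due to Dereziński, Epperly, and Meyer [7]; see also Shamir [18]. Chen et al. [4] prove worst-case optimality of GMRES among transpose-free methods for normal matrices with spectrum in a sector. These theorems exhibit matrices that are hard for everyone. Our question concerns *instance optimality* [10], that is, matrices that are easy for someone.

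Fix a tolerance $0<\varepsilon\le\frac12$, and call $x$ *acceptable* if $\|b-Ax\|\le\varepsilon\|b\|$. An *algorithm* is given $b$ and has access to $A$ through *products* $v\mapsto Av$ and $v\mapsto A^*v$. It may use random numbers and arbitrary measurable computations. It *succeeds* if it returns an acceptable vector. Its cost $T_{\mathcal M}(A,b)$ is the least $n$ such that, with probability at least $\frac12$, the algorithm $\mathcal M$ succeeds using at most $n$ products.

Let $\mathcal W_{a,c}$ be the span of the vectors $wb$, where $w$ is a word with at most $a$ letters $A$ and at most $c$ letters $A^*$. An *iteration* is an algorithm whose output, after $a$ products with $A$ and $c$ with $A^*$, lies in $\mathcal W_{a,c}$. Its coefficients may be chosen in any way at all. CGN, GMRES, BCG, CGS, QMR, and Bi-CGSTAB, started from $x_0=0$ with any shadow vector, are iterations. A *fixed recurrence* is an iteration that forms only products and linear combinations, with coefficients prescribed in advance.

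For a class $\mathcal C$ of matrices, define

$$\rho(\mathcal C)=\inf_{\mathcal M}\ \sup_{\mathcal M',\ A\in\mathcal C,\ b\ne0}\ \frac{T_{\mathcal M}(A,b)}{T_{\mathcal M'}(A,b)+1}, \tag{1.2}$$

where $\mathcal M$ and $\mathcal M'$ are iterations and the denominator is finite. This is the factor that must be paid for choosing one method for the whole class.

**THEOREM 1.** *For fixed $0<\varepsilon\le\frac12$, all $r\ge0$, and all sufficiently large $N$ and $\kappa$, the value of $\rho(\mathcal C)$ is as given in Table 1. The implied constants are absolute, except that the upper bound in the last row depends on $\varepsilon$.*

TABLE 1. *The best factor within which one iteration can match all others.*

| Class $\mathcal C$ | $\rho(\mathcal C)$ | Upper bound | Lower bound |
|---|---|---|---|
| normal | between $\frac12$ and $2$ | § 2 | § 7 |
| $\operatorname{rank}(AA^*-A^*A)\le r$ | $\Theta(r+1)$ | § 2 | § 7 |
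| dimension $\le N$ | $\Theta(N/\log N)$ | § 2 | § 6 |
| condition number $\le\kappa$ | $\Theta(\kappa/\log\kappa)$ | § 2 | § 5 |

The lower bounds in the last three rows hold against all algorithms, and for random right-hand sides. For the last two rows we take a hard Hermitian matrix (§ 3) and store an encrypted copy of its inverse in a small perturbation (§ 4). A short recurrence that has the key decrypts the inverse. Without the key, the perturbation is useless.

Several ingredients have precedents. Krylov spaces in $A$ and $A^*$ for normal matrices were studied by Elsner and Ikramov [9], and minimal residual methods on them by Huhtanen [13] and by Dana, Zykov, and Ikramov [6]. Generating such a space vector by vector takes on the order of $n^2$ products to reach degree $n$, unless the spectrum lies on a curve of low degree. Our method avoids generating it. The two-stage Horner scheme that we use also underlies the determinantal representations in [2]. The hard matrices of § 3 are variants of those in [3], [5], [7], [18], and we claim no novelty for them. The lock in § 5 is modeled on the iterated Even–Mansour cipher and its analysis in [14]. Quantum analogues appear in [1], but there a query returns a quantum state, whereas here it returns every entry of a vector exactly. Matrices with trapdoors for fast multiplication have been built from computational assumptions [19]; we use no such assumptions.

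We work in exact complex arithmetic and count only products. Storage, rounding errors, and preconditioners built from the entries of $A$ lie outside the model. Our notation is as follows:

- $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm;
- *Gaussian* means having independent standard complex normal entries;
- a *frame* is a matrix with orthonormal columns;
- a *transcript* is the list of questions and answers in a run of an algorithm;
- $d_{TV}$ is total variation distance.

## 2. Upper bounds.

Let $n_*=n_*(A,b)$ be the least value of $a+c$ for which $\mathcal W_{a,c}$ contains an acceptable vector. By definition, every iteration $\mathcal M'$ satisfies

$$T_{\mathcal M'}(A,b)\ge n_*. \tag{2.1}$$

We show how to minimize the residual over $\mathcal W_{a,c}$ without forming a basis of it.

Let $\Gamma=AA^*-A^*A$ have rank $r$. Write $\Gamma=FJF^*$, where $F$ is an $N\times r$ frame, and put $V=[b,F]$. If $A$ is normal, then $V=b$. An *ordered form* of bidegree $(a,c)$ is an expression

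$$\sum_{j=0}^{c}(A^*)^j\sum_{k=0}^{a}A^kVz_{jk},\qquad z_{jk}\in\mathbb C^{r+1}. \tag{2.2}$$

Multiplication by $A^*$ turns this into an ordered form of bidegree $(a,c+1)$. Multiplication by $A$ gives one of bidegree $(a+1,c)$, because repeated use of $AA^*=A^*A+\Gamma$ yields

$$A(A^*)^jA^kV=(A^*)^jA^{k+1}V+\sum_{l=0}^{j-1}(A^*)^lFJ\,(A^{j-1-l}F)^*(A^kV). \tag{2.3}$$

Suppose that we know $J$ and the Gram matrices

$$(A^jV)^*(A^kV),\qquad 0\le j,k\le n+1. \tag{2.4}$$

Let $w$ be any word with at most $n+1$ letters of each kind. By (2.3) we can compute the coefficients of an ordered form for $wb$ with no further products. Using (2.4) once more, we then obtain the number $b^*wb$.

Now let $a+c=n$. If $w_1$ and $w_2$ each have at most $a+1$ letters $A$ and $c$ letters $A^*$, then $w_1^*w_2$ has at most $n+1$ letters of each kind. Hence $(w_1b)^*(w_2b)$ is available. These inner products suffice to solve

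$$\min\{\|b-Ax\|:x\in\mathcal W_{a,c}\} \tag{2.5}$$

and to express a minimizer as an ordered form. Since the vectors $A^kV$ are in storage, Horner's rule in $A^*$ evaluates that form with $c$ products.

The scalar work is polynomial in $n$ and $r$. Indeed, $\dim\mathcal W_{a,c}\le(r+1)(a+1)(c+1)$ by (2.2). A basis of words can be built from

$$\mathcal W_{a,c}=\langle b\rangle+A\mathcal W_{a-1,c}+A^*\mathcal W_{a,c-1},$$

with the inner products used to discard dependent words.

To find $F$ and $J$, apply $\Gamma$ to independent Gaussian vectors $g_1,g_2,\dots$, at four products each, until an image depends linearly on the earlier images. Almost surely this happens at step $r+1$, and the images span the range of $\Gamma$. This gives $F$. Moreover $F^*[g_1,\dots,g_r]$ is almost surely invertible, so the equations $F^*\Gamma g_j=JF^*g_j$ determine $J$.

We call the resulting iteration BMR, for bivariate minimal residual. It is summarized in Fig. 1.

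> Find $F$ and $J$ (omit this step if $A$ is known to be normal); $V:=[b,F]$
> For $n:=0,1,2,\dots$
> &emsp;Form $A^{n+1}V$ and update (2.4)
> &emsp;Solve (2.5) for each pair with $a+c=n$
> &emsp;If some minimum is $\le\varepsilon\|b\|$, evaluate its minimizer by Horner's rule and stop

FIG. 1. *The BMR iteration.*

The loop stops at $n=n_*$, after at most $4(r+1)+(r+1)(n_*+1)+n_*$ products in all. Together with (2.1), this gives our first result.

**THEOREM 2.** *Suppose some iteration has cost $n$ on (1.1). Then BMR almost surely succeeds with at most*

$$(r+2)n+5(r+1)$$

*products, where $r=\operatorname{rank}(AA^*-A^*A)$ need not be known in advance. If $A$ is known to be normal, BMR is deterministic and uses at most $2n+1$ products.*

For normal $A$, the residuals in (2.5) correspond to polynomials $1-z\,q(z,\bar z)$ on the spectrum. GMRES uses those that depend only on $z$, and CGN those that depend only on $|z|^2$. Both restrictions can be costly.

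*Example: a cubic curve.* Let $N$ be even and $A$ diagonal. Let the first $N/2$ eigenvalues equal $1$, and let the others be points $z_j$ on the curve $|z|^2\operatorname{Re}z=1$ with $|z_j|=jR$, $1\le j\le N/2$. Then $A^{-1}=A^*(A+A^*)/2$, so BMR needs at most seven products.

Fix a vector $b$ with no zero entries whose first half carries more than a quarter of $\|b\|^2$. A residual polynomial $p$ with $p(0)=1$ that meets the tolerance is bounded at the $z_j$, independently of $R$. If $\deg p\le N/2$, Lagrange interpolation at $0,z_1,\dots,z_{N/2}$ gives $p(1)=1+O(1/R)$, so the tolerance is not met when $R$ is large. The same argument applies with the nodes $|z_j|^2$. Thus for large $R$, each of CGN, GMRES, and CGS needs at least $N/2$ products.

The remaining upper bounds come from exhaustive search. At stage $n$, apply all words of length at most $n+1$ to $b$, and minimize the residual over the words of length at most $n$. This succeeds after fewer than $2^{n_*+2}$ products. Run it in rotation with GMRES, which needs at most $N$ products, and with CGN, which needs $O(\kappa\log(2/\varepsilon))$ [15, (2.10)]. Since

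$$\frac{\min\{2^{n+2},L\}}{n+1}=O\Big(\frac{L}{\log L}\Big)\qquad(n\ge0,\ L\ge2),$$

all the upper bounds in Table 1 follow.

## 3. Two hard Hermitian matrices.

Consider a family of random nonsingular Hermitian $m\times m$ matrices $B$, with $m\to\infty$. We call $B$ *$q$-hard* if, for an independent Gaussian $b$, an algorithm using at most $q$ products achieves

$$\|b-Bx\|\le\tfrac34\|b\| \tag{3.1}$$

with probability $o(1)$, uniformly over algorithms.

**LEMMA 1.** *Let $m$ be a multiple of $4$, let $G$ be a Gaussian $(m/4)\times m$ matrix, and let $\gamma=m^{-m}$. Then $B=G^*G+\gamma I$ is $\lfloor m/20\rfloor$-hard.*

*Proof.* Put $q=\lfloor m/20\rfloor$. We may assume that the algorithm multiplies orthonormal vectors $v_1,\dots,v_q$, and that its output $x$ lies in the span of these and one more orthonormal vector $v_{q+1}$. Reveal $u_j=Gv_j$ and $G^*u_j$, which together determine $Bv_j$.

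Given these data for $j<k$, the compression of $G$ from $\{v_j\}_{j<k}^\perp$ to $\{u_j\}_{j<k}^\perp$ is still Gaussian. So the squared distance from $u_k$ to the span of its predecessors is a sum of $m/4-k+1$ independent unit exponentials. With probability $1-o(1)$, all $q+1$ of these distances exceed $1$, and $\|G\|\le m$.

The Gram matrix of the $u_k$ then has determinant at least $1$ and norm at most $m^2$. Its smallest eigenvalue is therefore at least $m^{-2q}$, so

$$m^{-2q}\|x\|^2\le x^*Bx\le\|x\|\,\|Bx\|.$$

If (3.1) holds, then $\|Bx\|\le2\|b\|$, and hence $\gamma\|x\|=o(1)\|b\|$. But $B=\gamma I$ on $\ker G$, and with probability $1-o(1)$ the projection of $b$ on $\ker G$ has norm $(\sqrt3/2+o(1))\|b\|$. Since $\sqrt3/2>3/4$, this contradicts (3.1). ∎

**LEMMA 2.** *Let $\kappa\to\infty$ and $\kappa^5\le m<2\kappa^5$. There is a $\lfloor\kappa/20\rfloor$-hard matrix $B$ of dimension $m$ with spectrum in $\Lambda=[-1,-1/\kappa]\cup[1/\kappa,1]$.*

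*Proof.* Put $q=\lfloor\kappa/20\rfloor$ and $d=q+1$, so that $d\le\kappa/16$ for large $\kappa$. Let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $\Lambda$, and let $\mu=\max_{[-1,1]}|p|$. Bernstein's inequality gives $|p'|\le2d\mu$ on $[-1/\kappa,1/\kappa]$. Hence $\mu\le1+2d\mu/\kappa$, and so $|p(0)|\le8/7$.

By convex separation and Carathéodory's theorem, there are points $\lambda_1,\dots,\lambda_{d+2}\in\Lambda$, weights $w_j\ge0$ of sum $1$, and signs such that $\frac78p(0)=\sum\pm w_jp(\lambda_j)$ for all $p$ of degree at most $d$. This identity extends to complex $p$, and Cauchy–Schwarz gives

$$\sum_j w_j|p(\lambda_j)|^2\ge\tfrac{49}{64}|p(0)|^2. \tag{3.2}$$

Choose integers $m_j\ge\max\{0.9\,w_jm,\ m/(20(d+2))\}$ with sum $m$. Let $D=\bigoplus_j\lambda_jI_{m_j}$ and $B=UDU^*$, with $U$ a Haar unitary.

Expose $U$ only as needed, so that at each moment it is known on a subspace $S$. We apply $U^*$ first to $b$, then to each vector submitted by the algorithm, and finally to $x$. Any new orthonormal direction is sent by $U^*$ to a uniform unit vector in $S^\perp$. We generate this vector by projecting and normalizing the next of a list of independent Gaussian vectors $g_0,\dots,g_{q+1}$. The rest of a product multiplies a vector of $S$ by $D$ and adds the result to $S$. Consequently

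$$U^*(b-Bx)=\frac{\|b\|}{\|g_0\|}\Big(p(D)g_0+\sum_{k=1}^{d}p_k(D)g_k\Big)$$

for some polynomials $p,p_k$, with $\deg p\le d$ and $p(0)=1$.

In the $j$th block, project orthogonally to the corresponding blocks of $g_1,\dots,g_d$. What remains of $g_0$ has squared norm equal to a sum of $m_j-d$ independent unit exponentials. By Chebyshev's inequality, with probability $1-o(1)$ these sums are at least $(1-o(1))m_j$ for all $j$, and $\|g_0\|^2=(1+o(1))m$. By (3.2), the squared relative residual is then at least $(0.9-o(1))\frac{49}{64}>\frac9{16}$. ∎

## 4. Storing matrices in a perturbation.

We begin with two elementary estimates. Let $A=A_0+\Delta$, where

$$\|\Delta\|\,\|A_0^{-1}\|\le\varepsilon/8. \tag{4.1}$$

Then $\|A^{-1}\|\le\frac{16}{15}\|A_0^{-1}\|$, so an acceptable $x$ has $\|x\|\le4\|A_0^{-1}\|\|b\|$. Therefore

$$\|b-Ax\|\le\varepsilon\|b\|\quad\Longrightarrow\quad\|b-A_0x\|\le\tfrac34\|b\|. \tag{4.2}$$

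Likewise, $\|I-A_0Y\|\le\varepsilon/2$ implies $\|Y\|\le2\|A_0^{-1}\|$, and so

$$\|I-A_0Y\|\le\varepsilon/2\quad\Longrightarrow\quad\|I-AY\|\le\varepsilon. \tag{4.3}$$

Next we pack several matrices into one, by a device familiar from the construction of single generators for operator algebras [17]. Let $B,M_1,\dots,M_s$ be $m\times m$, with $B$ Hermitian and $s$ fixed. Use block indices $0,\dots,s+1$, and put $K=\operatorname{diag}(0,1,\dots,s+1)\otimes I$. Let $H$ be the Hermitian block matrix whose only nonzero blocks on or above the diagonal are

$$H_{0j}=I\quad(1\le j\le s+1),\qquad H_{j,j+1}=M_j\quad(1\le j\le s).$$

For $\delta>0$ define

$$A=A_0+\delta(H+iK),\qquad A_0=I_{s+2}\otimes B. \tag{4.4}$$

Let $\mathcal E$ be the event that an algorithm applied to (4.4) returns a vector $x$ with $\|b_j-Bx_j\|\le\frac34\|b_j\|$ in at least one block $j$. When (4.1) holds, success implies $\mathcal E$, by (4.2).

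**LEMMA 3.** *For the matrix (4.4), the following hold.*

(a) *Each of $I\otimes M_j$ and $I\otimes M_j^*$ can be applied by a fixed recurrence with $O(1)$ products, whose coefficients depend only on $j$, $s$, and $\delta$.*

(b) *A product with $A$ or $A^*$ can be simulated by $s+2$ products with $B$ and one with each $M_j$ and each $M_j^*$.*

(c) *If $B$ is $q$-hard, $b$ is Gaussian, and $B$, $b$, and $(M_1,\dots,M_s)$ are independent, then $\mathcal E$ has probability $o(1)$ for any algorithm using at most $q/(s+2)$ products.*

*Proof.* We have $K=(A-A^*)/(2i\delta)$, and the projection $E_j$ on block $j$ is a Lagrange polynomial in $K$. For $j\ne k$, the matrix $E_jAE_k/\delta$ consists of the single block $H_{jk}$ in position $(j,k)$. For $k\ge1$, the matrices $E_0AE_k/\delta$ and $E_kAE_0/\delta$ thus move a vector between blocks $k$ and $0$. We can therefore move any block to position $j+1$, apply $E_jAE_{j+1}/\delta$, and move the result back. Summing over the blocks gives $I\otimes M_j$. The adjoint is treated in the same way. This proves (a).

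Part (b) is immediate from (4.4).

For (c), fix a block $j$. An algorithm for $B$ with right-hand side $b_j$ can generate the other blocks of $b$ and the matrices $M_k$ for itself, and then use (b). Apply $q$-hardness and sum over $j$. ∎

In §§ 5 and 6 we take $m=2^\ell$ and identify $\mathbb C^m$ with $(\mathbb C^2)^{\otimes\ell}$. We let $M_1$ be the cyclic shift of the tensor factors, and we let $M_2$ and $M_3$ act on the first factor by

$$\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Every $2\times2$ matrix is a linear combination of $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$. Treating the factors one at a time and using Lemma 3(a), we obtain the following rule.

$(\ast)$ *If $P$ is a tensor product of $\ell$ matrices of size $2\times2$, a fixed recurrence applies $I\otimes P$ with $O(\ell)$ products.*

## 5. The condition number.

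Let $\mathcal P$ be the set of the $4^\ell$ tensor products of $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$. For $P$ uniform in $\mathcal P$ and any matrix $Z$, we have $\mathbb E\,PZP^*=(\operatorname{tr}Z/m)I$, as one checks factor by factor. Hence, for $m\times q$ frames $X$ and $Y$,

$$\mathbb E\,\|X^*PY\|_F^2=q^2/m. \tag{5.1}$$

Let $U_1,\dots,U_4$ be Haar unitaries, let $P_1,\dots,P_4$ be uniform in $\mathcal P$, and let $R$ be a random unitary with a density $k$ relative to Haar measure. Take all of these independent. The $P_j$ are the key. Define

$$V_1=U_2P_2U_1P_1,\qquad V_2=U_4P_4U_3P_3,\qquad W=V_2^*RV_1. \tag{5.2}$$

**LEMMA 4.** *Suppose an algorithm makes at most $q$ products, forward or adjoint, with each of $U_1,\dots,U_4,W$. Replacing $W$ by an independent Haar unitary changes the law of its transcript by $O(q^2/\sqrt m)$ in total variation.*

*Proof.* We may assume that $q^4/m$ is small, that the algorithm is deterministic, and that it makes exactly $q$ products with each matrix. We may also assume that each product is applied to a unit vector orthogonal to the subspace on which the answer is already known. A transcript then amounts to equations

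$$U_jX_j=Y_j\quad(1\le j\le4),\qquad WX=Y \tag{5.3}$$

between $m\times q$ frames. Call the model with five independent Haar unitaries *ideal*. In that model, by induction on the questions, the five matrices conditioned on the transcript are independent and uniform subject to (5.3).

*Step 1: the likelihood ratio.* Relative to the ideal model, the law of $(U_1,\dots,U_4,W)$ has density $\mathbb E_P\,k(V_2WV_1^*)$. The likelihood ratio $L$ of a transcript is the ideal mean of this density, conditioned on (5.3).

Given $V_1$ and $V_2$, the matrix $V_2WV_1^*$ is uniform among the unitaries that send $V_1X$ to $V_2Y$. Let $\bar k(Z,Z')$ be the mean of $k$ over the unitaries that send the frame $Z$ to the frame $Z'$. This kernel is nonnegative, and it integrates to $1$ in either variable against the uniform distribution on frames. We have

$$L=\iint\bar k\,d\mu_1\,d\mu_2,$$

where $\mu_1$ and $\mu_2$ are the laws of $V_1X$ and $V_2Y$. Here the frames in (5.3) are fixed, the $U_j$ are conditioned on (5.3), and the key is uniform.

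Let $d_j$ be the total variation distance from $\mu_j$ to the uniform distribution. Then $\mu_j$ dominates a measure with a density $f_j$ such that $0\le f_j\le1$ and $\int f_j=1-d_j$. Since $f_1(Z)f_2(Z')\ge f_1(Z)+f_2(Z')-1$, we get

$$L\ge1-d_1-d_2.$$

The distance in the lemma is the ideal mean of $(1-L)_+$. By symmetry, it suffices to prove that $d_1=O(q^2/\sqrt m)$ for every choice of frames.

*Step 2: reduction to a corner.* Fix $P_1$ and $P_2$ for the moment, and put

$$\Phi=X_1^*P_1X,\qquad\Psi=X_2^*P_2Y_1.$$

Let $T_n$ denote the leading $q\times q$ corner of an $n\times n$ Haar unitary.

The law of $V_1X$ is invariant under the unitaries that fix $Y_2$. This group acts transitively on the frames $Z$ with a given value of $Y_2^*Z$. So the distance of $V_1X$ from uniform equals the distance between $Y_2^*V_1X$ and $T_m$.

Now $U_1P_1X$ is distributed as $Y_1\Phi+Z_0(I-\Phi^*\Phi)^{1/2}$, where $Z_0$ is a uniform frame orthogonal to $Y_1$. Also $Y_2^*U_2=X_2^*$, and the rows of $X_2^*P_2(I-Y_1Y_1^*)$ have Gram matrix $I-\Psi\Psi^*$. Thus $Y_2^*V_1X$ is distributed as

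$$\Psi\Phi+(I-\Psi\Psi^*)^{1/2}\,T_{m-q}\,(I-\Phi^*\Phi)^{1/2}. \tag{5.4}$$

*Step 3: comparison with a Gaussian* (compare [8]). For $n\ge2q$, the density of $T_n$ on $\{\|T\|<1\}$ is

$$\pi^{-q^2}\prod_{j=1}^q\frac{(n-j)!}{(n-q-j)!}\ \det(I-T^*T)^{n-2q};$$

see [20], and [12] for the normalizing integral. Put $h=m-3q$. For $n=m$ and $n=m-q$, this density is at most $(m/\pi)^{q^2}e^{-h\|T\|_F^2}$. That is $(m/h)^{q^2}$ times the density of $h^{-1/2}G$, where $G$ is Gaussian. Hence

$$d_{TV}(T_n,\,h^{-1/2}G)\le1-(h/m)^{q^2}\le3q^3/m.$$

At a total cost of $6q^3/m$, we may therefore replace both $T_m$ and $T_{m-q}$ by $h^{-1/2}G$.

Let $\alpha_j$ and $\beta_l$ be the eigenvalues of $\Phi^*\Phi$ and $\Psi\Psi^*$, and put $\nu_{jl}=(1-\alpha_j)(1-\beta_l)$. Suppose that $\|\Phi\|_F^2$ and $\|\Psi\|_F^2$ are at most $\frac12$. The relative entropy of the Gaussian version of (5.4) with respect to $h^{-1/2}G$ is then

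$$h\|\Psi\Phi\|_F^2+\sum_{j,l}(\nu_{jl}-1-\log\nu_{jl})\le m\|\Phi\|_F^2\|\Psi\|_F^2+2q\big(\|\Phi\|_F^2+\|\Psi\|_F^2\big).$$

Now average over the independent matrices $P_1$ and $P_2$. By (5.1), the right side has mean at most $5q^4/m$, and the supposition fails with probability at most $4q^2/m$. Pinsker's and Jensen's inequalities give

$$d_1\le\frac{6q^3}{m}+\frac{4q^2}{m}+\Big(\frac{5q^4}{2m}\Big)^{1/2}=O\big(q^2/\sqrt m\big).\qquad∎$$

We can now build the example. Take $B$ from Lemma 2, with $m$ a power of $2$. Since $B^{-1}/\kappa$ is a Hermitian contraction, there is a unitary $Q$, determined by $B$, with

$$B^{-1}=\kappa(Q+Q^*)/2.$$

Let $R$ be a Haar unitary conditioned on $\|R-I\|\le\varepsilon/(2\kappa)$. Take the random matrices in (5.2) independent of $B$. In (4.4), set $s=8$, $\delta=\varepsilon/(120\kappa)$, and

$$(M_4,\dots,M_8)=(U_1,U_2,U_3,U_4,C),\qquad C=QW.$$

Then $\|H+iK\|\le3+2+9=14$. So (4.1) holds, and $A$ has condition number at most $2\kappa$.

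*With the key.* The matrix $\tilde Q=CV_1^*V_2=QV_2^*RV_2$ is within $\varepsilon/(2\kappa)$ of $Q$. Hence $\tilde B=\kappa(\tilde Q+\tilde Q^*)/2$ satisfies $\|I-B\tilde B\|\le\varepsilon/2$. By (4.3), the vector $(I\otimes\tilde B)b$ is acceptable for every $b$. By Lemma 3(a) and $(\ast)$, a fixed recurrence computes it with $O(\ell)=O(\log\kappa)$ products.

*Without the key.* Consider any algorithm, stopped after $\kappa/200$ products, with $b$ Gaussian. Condition on $B$, $b$, and the algorithm's random numbers. By Lemma 3(b), the run can be simulated with $O(\kappa)$ products with the $U_j$ and $W$. By Lemma 4, replacing $W$ by an independent Haar unitary changes the probability of $\mathcal E$ by $O(\kappa^2/\sqrt m)=O(\kappa^{-1/2})$.

After this replacement, $C=QW$ is Haar and independent of $B$ and the $U_j$. So Lemma 3(c) gives $\mathcal E$ probability $o(1)$. The probability of success on the original random matrix is therefore $o(1)$, and some realization of $A$ does no better than the average.

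**THEOREM 3.** *For every algorithm $\mathcal M$ and all large $\kappa$, there are a matrix $A$, of condition number at most $2\kappa$ and dimension at most $20\kappa^5$, and a fixed recurrence $\mathcal M'$ with the following properties.*

(a) *$\mathcal M'$ succeeds for every $b$ with $O(\log\kappa)$ products.*

(b) *For Gaussian $b$, the probability that $\mathcal M$ succeeds within $\kappa/200$ products is $o(1)$ as $\kappa\to\infty$, uniformly in $\mathcal M$.*

In particular $T_{\mathcal M}(A,b)>\kappa/200$ for some $b$, which gives the last row of Table 1. The distribution of $A$ does not depend on $\mathcal M$, so a union bound provides one matrix that defeats any fixed finite list of algorithms.

The winning recurrence is simple. It stores $O(1)$ vectors, takes no inner products, and has coefficients of size $O(\kappa/\varepsilon)$. It is specified by $\kappa$, $\varepsilon$, and a key of $8\ell$ bits.

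## 6. The dimension.

The dimension in Theorem 3 is too large to give the factor $N/\log N$. For that we use a key consisting of two real numbers.

Fix an $m\times m$ unitary $\Omega$ whose square submatrices are all nonsingular; a Haar unitary has this property almost surely. For $t>0$ put

$$D_t=\operatorname{diag}(1,t,\dots,t^{m-1}),\qquad P(t)=D_t\Omega D_t.$$

The matrix $D_t$ is the tensor product of the matrices $\operatorname{diag}(1,t^{2^j})$, $0\le j<\ell$. Also $P(t)^{-*}=P(1/t)$. The next argument is of the kind used for rank condensers [11].

**LEMMA 5.** *If $\dim S+\dim S'\le m$, then $P(t)S\cap S'=\{0\}$ for all but finitely many $t>0$.*

*Proof.* Let the columns of $X$ be a basis of $S$, and let $Y$ have the same number of independent columns, all orthogonal to $S'$. Index rows by $0,\dots,m-1$. The Cauchy–Binet formula gives

$$\det(Y^*P(t)X)=\sum_{I,J}\overline{\det Y_I}\,\det\Omega_{IJ}\,\det X_J\ t^{\sum I+\sum J}.$$

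Among the sets $J$ with $\det X_J\ne0$, exactly one has the least sum, namely the one obtained by choosing independent rows greedily. The same is true for $Y$. So the term of lowest order does not vanish, and the determinant is a nonzero polynomial in $t$. ∎

Let $B$ be the matrix of Lemma 1. Let $G_1,G_2$ be Gaussian $m\times m$ matrices and let $\theta_1,\theta_2$ be uniform on $[\frac12,1]$, all independent of each other and of $B$. Write $P_j=P(\theta_j)$, and for $\eta\ge0$ set

$$C=P_1G_1P_1^*+P_2G_2P_2^*+\eta B^{-1}. \tag{6.1}$$

**LEMMA 6.** *Fix $m$, $B$, and a deterministic algorithm that makes at most $m/9$ products, forward or adjoint, with each of $G_1,G_2,C$. As $\eta\to0$, the law of its transcript converges in total variation to the law for $\eta=0$.*

*Proof.* Each product consists of $m$ scalar linear measurements of the triple $(G_1,G_2,C)$. After Gram–Schmidt orthogonalization and the removal of dependent measurements, the algorithm chooses orthonormal functionals $\phi_1,\phi_2,\dots$ and observes values $\xi_1,\xi_2,\dots$. Each $\phi_j$ is a measurable function of $\xi_1,\dots,\xi_{j-1}$ alone. Pad the list of values to a fixed length with independent Gaussian numbers. The transcript is a function of the resulting vector $\xi$.

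For given $\xi$, let $S$ be the span of the vectors submitted, so that $\dim S\le m/3$. Every linear combination of the $\phi_j$ has the form

$$(Z_1,Z_2,Z_3)\mapsto\sum_{k=1}^3\operatorname{tr}(Y_k^*Z_k),\qquad x^*Y_ky=0\ \text{ for all }x,y\in S^\perp. \tag{6.2}$$

Define the linear map

$$L_\theta(G_1,G_2)=(G_1,\ G_2,\ P_1G_1P_1^*+P_2G_2P_2^*).$$

We claim that for each $\xi$ and almost every $\theta=(\theta_1,\theta_2)$, the functionals $\phi_j\circ L_\theta$ are linearly independent.

By two applications of Lemma 5, the subspaces $S$, $P_1^{-*}S$, and $P_2^{-*}S$ have a direct sum for almost every $\theta$. Suppose that (6.2) vanishes on the range of $L_\theta$. Then $Y_j=-P_j^*Y_3P_j$ for $j=1,2$. So the form $x^*Y_3y$ vanishes identically on each of the three subspaces

$$S^\perp,\qquad P_1S^\perp=(P_1^{-*}S)^\perp,\qquad P_2S^\perp=(P_2^{-*}S)^\perp.$$

Extend bases of $S$, $P_1^{-*}S$, and $P_2^{-*}S$ to a basis of $\mathbb C^m$, and take the dual basis. Each dual vector lies in at least two of the three displayed subspaces, so any two dual vectors lie in a common one. Hence $Y_3=0$, and then $Y_1=Y_2=0$. This proves the claim.

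By Fubini's theorem, for almost every $\theta$ the independence holds for Lebesgue-almost every $\xi$. Fix such a $\theta$, and recall that

$$(G_1,G_2,C)=L_\theta(G_1,G_2)+\eta\,(0,0,B^{-1}).$$

Suppose inductively that $(\xi_1,\dots,\xi_{j-1})$ has a density. Then, almost surely, $\phi_j\circ L_\theta$ is not a combination of its predecessors. Given the earlier values, $(G_1,G_2)$ is a Gaussian conditioned on an affine subspace. So $\xi_j$ is conditionally Gaussian, with a positive variance that does not depend on $\eta$ and a mean that is affine in $\eta$.

It follows that $\xi$ has a density, the product of these conditional densities, and that this density is continuous in $\eta$ for almost every $\xi$. Scheffé's lemma gives convergence in total variation for this $\theta$. Dominated convergence in $\theta$ finishes the proof. ∎

Given $N$, choose the power of two $m$ with $9m\le N<18m$. In (4.4), take $s=7$ and

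$$(M_4,\dots,M_7)=(\Omega,G_1,G_2,C),\qquad0\le\eta\le\gamma.$$

With probability $1-o(1)$ we have $\|G_1\|,\|G_2\|\le2m$, and then $\|C\|\le4m+1$. Choose $\delta$, depending only on $m$ and $\varepsilon$, so that (4.1) holds on this event.

*With the key.* For any $\eta>0$,

$$B^{-1}=(C-P_1G_1P_1^*-P_2G_2P_2^*)/\eta.$$

By Lemma 3(a) and $(\ast)$, a fixed recurrence applies $A_0^{-1}$ with $O(\log m)$ products. By (4.3), the result is acceptable for every $b$.

*Without the key.* Fix an algorithm, stopped after $N/4000$ products, and let $b$ be Gaussian. For $\eta=0$ the $M_j$ are independent of $B$, so $\mathcal E$ has probability $o(1)$ by Lemma 3(c). Apply Lemmas 3(b) and 6 conditionally on $B$, $b$, and the algorithm's random numbers. By dominated convergence, some $\eta>0$ changes the probability of $\mathcal E$ by less than $1/m$. Finally, choose a realization that satisfies (4.1) and on which the probability of success is $o(1)$.

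**THEOREM 4.** *For every algorithm $\mathcal M$ and all large $N$, there are a nonsingular matrix $A$ of dimension at most $N$ and a fixed recurrence $\mathcal M'$ with the following properties.*

(a) *$\mathcal M'$ succeeds for every $b$ with $O(\log N)$ products.*

(b) *For Gaussian $b$, the probability that $\mathcal M$ succeeds within $N/4000$ products is $o(1)$ as $N\to\infty$, uniformly in $\mathcal M$.*

This gives the third row of Table 1. Unlike the example of § 5, this one is extremely ill-conditioned, and we have no bound on the coefficient $1/\eta$. It is a statement about exact arithmetic.

## 7. The rank of the commutator.

It remains to show that the factor $r$ in Theorem 2 cannot be avoided. Let $r\ge2$ and $t=\lfloor r/2\rfloor$. Let $m=4tk$ with $k\to\infty$. Take $B=B_0+\gamma I$, where $B_0=G^*G$, from Lemma 1. Let $F=[f_1,\dots,f_t]$ consist of the first $t$ columns of the identity, and define

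$$A=B+i\delta K,\qquad K=\sum_{j=1}^tj\,f_jf_j^*,\qquad\delta=\frac{\varepsilon\gamma}{8t}. \tag{7.1}$$

The commutator $AA^*-A^*A=2i\delta(KB-BK)$ has rank at most $2t\le r$.

Condition (4.1) holds with $A_0=B$, and a product with $A$ or $A^*$ can be simulated by one with $B$. By (4.2) and Lemma 1, any algorithm succeeds within $m/20$ products with probability $o(1)$ when $b$ is Gaussian.

Almost surely, the numbers $f_j^*B_0f_1$ are nonzero, and the columns of $B_0F,\dots,B_0^kF$ span the range of $B_0$. The second property is the nonvanishing of a polynomial in $G$ and $\bar G$, so one example proves it. For the example, let $B_0$ be a direct sum of $t$ positive semidefinite blocks, each of rank $k$ with distinct positive eigenvalues. Place $f_j$ in the $j$th block, with nonzero components along the $k$ corresponding eigenvectors.

Fix a realization with these properties. The span of the columns of $F,B_0F,\dots,B_0^kF$ contains the ranges of the Hermitian matrices $B_0$ and $K$. So $A-\gamma I$ maps into this span and vanishes on its orthogonal complement. The same is true of $A^{-1}-\gamma^{-1}I$. Hence there are $t\times t$ matrices $C_{jl}$ with

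$$A^{-1}=\gamma^{-1}I+\sum_{j,l=0}^kB_0^jFC_{jl}F^*B_0^l. \tag{7.2}$$

Now consider an iteration that stores $\gamma$, $\delta$, the $C_{jl}$, and the numbers $f_j^*B_0f_1$. It can apply

$$K=(A-A^*)/(2i\delta)\qquad\text{and}\qquad B_0=(A+A^*)/2-\gamma I$$

with two products each, and each $f_jf_j^*$ is a polynomial of degree $t$ in $K$.

If $f_1^*b\ne0$, the iteration normalizes $f_1f_1^*b$ to obtain $\omega f_1$ with $|\omega|=1$. It then computes

$$\omega f_j=f_jf_j^*B_0(\omega f_1)\big/(f_j^*B_0f_1),\qquad2\le j\le t.$$

All this takes $O(t^2)$ products, and the phase $\omega$ cancels in (7.2). Next it forms $B_0^lb$ for $l\le k$, takes inner products with $\omega F$, and evaluates (7.2) by Horner's rule in $B_0$. These steps take $4k=m/t$ products.

**THEOREM 5.** *Let $r\ge2$ and $t=\lfloor r/2\rfloor$. For every algorithm $\mathcal M$ and every large multiple $m$ of $4t$, there are a nonsingular $m\times m$ matrix $A$ with $\operatorname{rank}(AA^*-A^*A)\le r$ and an iteration $\mathcal M'$ with the following properties.*

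(a) *$\mathcal M'$ finds the exact solution for almost every $b$ with $m/t+O(t^2)$ products.*

(b) *For Gaussian $b$, the probability that $\mathcal M$ succeeds within $m/20$ products is $o(1)$ as $m\to\infty$.*

Here $\mathcal M'$ uses inner products and a large table tailored to $A$, although the same table serves for every matrix unitarily similar to $A$. Theorem 2 shows that on normal matrices even such tailoring gains at most a factor of about $2$.

Letting $m\to\infty$ gives $\rho\ge t/20\ge r/60$ for $r\ge2$. For $r\le1$ and for normal matrices, take $A=\operatorname{diag}(1,-1)$ and $b=(1,1)^T$. Every iteration needs at least one product, and the iteration $x=Ab$ needs exactly one, so $\rho\ge\frac12$. The proof of Theorem 1 is complete.

## 8. Conclusions.

The examples of [15] showed that none of three methods could replace the others. Theorem 1 shows that no future method, and no finite combination of methods, can replace all the rest. For general matrices, running GMRES, CGN, and an exhaustive search side by side already achieves the best possible factor, up to a constant.

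For normal matrices the situation is the opposite. One iteration comes within a factor of two of all others in the number of products, and it can beat CGN, GMRES, and CGS simultaneously by a factor of order $N$. Between these extremes, the loss is governed by the rank of $AA^*-A^*A$. A small norm of the commutator is no protection, since our examples remain valid when $\delta$ is decreased and can thus be made arbitrarily close to Hermitian.

Three questions remain open. We do not know whether the constant $2$ for normal matrices is best possible. We do not know whether the factor $N/\log N$ is attained by matrices and recurrences whose condition numbers and coefficients are polynomial in $N$. Finally, we have not studied BMR in floating-point arithmetic, where the Gram matrices (2.4) would have to give way to an orthogonalized formulation.

## REFERENCES

[1] P. Ananth, J. Bostanci, A. Gulati, and Y.-T. Lin, *Pseudorandom unitaries in the Haar random oracle model*, arXiv:2509.24432, 2025.

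[2] A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach, and B. Plestenjak, *Uniform determinantal representations*, SIAM J. Appl. Algebra Geom., 1 (2017).

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. Conference on Learning Theory, 2020.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[6] M. Dana, A. G. Zykov, and Kh. D. Ikramov, *A minimal residual method for a special class of linear systems with normal coefficient matrices*, Comput. Math. Math. Phys., 45 (2005).

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

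[8] P. Diaconis, M. L. Eaton, and S. L. Lauritzen, *Finite de Finetti theorems in linear models and multivariate analysis*, Scand. J. Statist., 19 (1992).

[9] L. Elsner and Kh. D. Ikramov, *On a condensed form for normal matrices under finite sequences of elementary unitary similarities*, Linear Algebra Appl., 254 (1997).

[10] R. Fagin, A. Lotem, and M. Naor, *Optimal aggregation algorithms for middleware*, J. Comput. System Sci., 66 (2003).

[11] A. Gabizon and R. Raz, *Deterministic extractors for affine sources over large fields*, Combinatorica, 28 (2008).

[12] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*, American Mathematical Society, Providence, RI, 1963.

[13] M. Huhtanen, *Orthogonal polyanalytic polynomials and normal matrices*, Math. Comp., 72 (2003).

[14] R. Lampe, J. Patarin, and Y. Seurin, *An asymptotically tight security analysis of the iterated Even–Mansour cipher*, in Proc. ASIACRYPT, 2012.

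[15] N. M. Nachtigal, S. C. Reddy, and L. N. Trefethen, *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 778–795.

[16] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

[17] C. L. Olsen and W. R. Zame, *Some $C^*$-algebras with a single generator*, Trans. Amer. Math. Soc., 215 (1976).

[18] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[19] V. Vaikuntanathan and O. Zamir, *Improving algorithmic efficiency using cryptography*, arXiv:2502.13065, 2025.

[20] K. Życzkowski and H.-J. Sommers, *Truncations of random unitary matrices*, J. Phys. A, 33 (2000).
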